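\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\bR{{\mathbf R}}
\def\bZ{{\mathbf Z}}
\def\bE{{\mathbf E}}
\def\cN{{\cal N}}
\def\cM{{\cal M}}
\def\cX{{\cal X}}
\def\cU{{\cal U}}
\def\cT{{\cal T}}
\def\cJ{{\cal J}}
\def\KL{{\rm KL}}
\def\Wd{{\rm wd}}
\def\e{{\rm e}}
\def\qed{\hfill$\Box$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\title{Recovery of $N$-Convex Functions on Unions of Convex Sets\\ with Sublogarithmic Loss in Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate, from repeated indirect observations, an $N$-convex function of a signal lying in a union of $I$ convex compact sets. At a fixed confidence level, the efficiently computable estimate of Juditsky and Nemirovski attains about twice the minimax error once the sample size is multiplied by a factor of order $\ln(NI)$. We lower this factor to $\sqrt{\ln(NI)}$ in the Gaussian observation scheme and to $\ln^{2/3}(NI)$ in the Poisson and Discrete schemes, with no restriction on the dimensions or on the geometry of the sets. In every good observation scheme, we also replace ``twice'' by any factor greater than one and remove the dependence of the sample size on the range of the function. The estimates are randomized and run in polynomial time.
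\end{abstract}

\section{Introduction}
A basic instance of our problem is the following. We observe independent vectors
\[
\omega_t\sim\cN(Ax,I_d),\qquad 1\le t\le K,
\]
where the unknown signal $x$ lies in one of given convex compact sets $X_1,\dots,X_I$, and we wish to estimate $f(x)$. The function $f$ is continuous and {\sl $N$-convex}: every set $\{f\le c\}$ or $\{f\ge c\}$ is a union of at most $N$ convex compact sets. An estimate is {\sl $(\rho,\epsilon)$-reliable} if, for every signal, its error exceeds $\rho$ with probability at most $\epsilon$. Suppose that some estimate, possibly very hard to compute, is $(\bar\rho,\epsilon)$-reliable with $\bar K$ observations. How many observations does a polynomial-time estimate need to do about as well?

For linear $f$ and a single convex set, affine estimates are optimal up to a constant factor (Donoho \cite{Don}, Juditsky and Nemirovski \cite{JN09}). Linear functions on unions were treated by Cai and Low \cite{CL} in the Gaussian case. The general problem was posed by Juditsky and Nemirovski \cite{JN}, for all {\sl good observation schemes} (o.s.'s) in the sense of \cite{GJN}. Their Bisection estimate, a relative of the binary search of Donoho and Liu \cite{DL}, is $(\rho,\epsilon)$-reliable for any $\rho>2\bar\rho$ with
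\begin{equation}\label{old}
K=\left\lceil\frac{2\bar K}{\theta}\Big[\ln(2L/\epsilon)+\ln(NI)\Big]\right\rceil,\qquad
\theta=\theta(\epsilon)=\ln\frac1{4\epsilon(1-\epsilon)},
\end{equation}
where $L=\lceil\log_2\frac{b_0-a_0}{2\rho}\rceil$ and $[a_0,b_0]$ contains the range of $f$ \cite[Proposition 4.2]{JN}. The term $\ln(NI)$ comes from the test of \cite{GJN} for two unions of convex hypotheses. The same logarithm is present in later work \cite[Proposition 2]{JN22}, and we know of no published improvement.

Our main result, Theorem \ref{main}, replaces $\ln(NI)$ in (\ref{old}), up to an absolute constant, by
\[
\ln^{\alpha}(NI)\,\ln^{1-\alpha}(1/\epsilon),\qquad
\alpha=\begin{cases}1/2,&\text{Gaussian o.s.,}\\ 2/3,&\text{Poisson and Discrete o.s.'s.}\end{cases}
\]
For all good o.s.'s it also allows any $\rho>\bar\rho$, and its sample size does not depend on $b_0-a_0$.

The bound (\ref{old}) uses the existence of a good estimate only through two-point testing bounds. These alone cannot remove the logarithm (see Section \ref{illus}). We show that a good estimate forces the pairwise detectors to admit a {\sl joint} choice of low complexity near any given location. The true location cannot be estimated in high dimension, so we select the detectors by a sequential procedure whose statistical cost does not depend on the dimension.

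Several ingredients are borrowed. Detector-based tests and the reduction of estimation to testing come from \cite{GJN,JN,DL}. The sequential selection is Blackwell's approachability argument \cite{Bla} with exponential weights \cite{FS}. Measuring a function by the Gaussian width of its gradients is an idea of Eldan \cite{Eld}, and the Lipschitz property of a smoothed test is familiar from randomized smoothing \cite{Sal}. In the Discrete o.s.\ we use the conditioning argument behind pinning lemmas and finite de Finetti theorems \cite{Mon,RT,BGK}, the PAC-Bayesian inequality \cite{Cat}, and reverse information projections \cite{GHK}.

Our constants are large, and we have not tried to optimize them. For good o.s.'s other than the three basic ones we obtain only $\alpha=1$. Lower bounds on $\alpha$ are not considered here.

Section \ref{prelim} collects known facts. Section \ref{tests} builds the new tests, and Section \ref{recov} turns them into an estimate. Proofs are in the Appendix.

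\section{Preliminaries: observation schemes and pairwise tests}\label{prelim}
\subsection{Observation schemes}
Observations are i.i.d.\ with density $p_\mu$, where $\mu$ lies in a convex set $\cM\subset\bR^d$. The basic good o.s.'s are:
\begin{enumerate}
\item {\sl Gaussian}: $\cM=\bR^d$ and $\omega\sim\cN(\mu,I_d)$;
\item {\sl Poisson}: $\mu>0$, and $\omega$ has independent ${\rm Poisson}(\mu_l)$ entries;
\item {\sl Discrete}: $\mu$ is a positive probability vector, and $\omega\in\Omega=\{1,\dots,d\}$ has distribution $\mu$.
\end{enumerate}
About general good o.s.'s we need only the three facts below.

\subsection{Testing unions of convex hypotheses}\label{facts}
Let $R_1,\dots,R_M$ (red) and $B_1,\dots,B_M$ (blue) be nonempty convex compact subsets of $\cM$; repetitions are allowed. A test, possibly randomized, outputs a color. Its {\sl risk} is the largest probability of naming the wrong color when $\mu$ lies in one of the sets. If one color has no sets at all, we agree that a test outputs the other color (either one if there are no sets).

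Put $h(\mu,\nu)=-\ln\int\sqrt{p_\mu p_\nu}$. In every good o.s.\ the following holds (\cite{GJN}; see also \cite[Section 4.1]{JN}).
\begin{itemize}
\item[{\bf A.}] The function $h$ is convex on $\cM\times\cM$ and vanishes on the diagonal.
\item[{\bf B.}] If $\mu$ and $\nu$ can be told apart from $K$ observations with risk $\le\epsilon<1/2$, then $Kh(\mu,\nu)\ge\theta(\epsilon)/2$.
\item[{\bf C.}] If $h(\mu,\nu)\ge h_*$ for all red $\mu$ and blue $\nu$, then a test obtained by solving $M^2$ convex programs has risk at most $M\e^{-Kh_*}$ with $K$ observations. We call it the {\sl pairwise test}.
\end{itemize}

\subsection{Conventions}
The letter $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm, and $\KL$ is the Kullback--Leibler divergence. We use the Donsker--Varadhan inequality
\begin{equation}\label{DV}
\bE_QF\le\KL(Q\|Q_0)+\ln\bE_{Q_0}\e^F,
\end{equation}
Hoeffding's lemma and inequality, and Gaussian concentration: an $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\e^{-t^2/(2\ell^2)}$.

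Statements on running time presuppose, as in \cite{GJN,JN}, that the convex sets are computationally tractable: convex programs over them can be solved to accuracy $\upsilon$ in time polynomial in their size and $\ln(1/\upsilon)$. A randomized test with risk $\delta$ is {\sl efficient} if it runs in time polynomial in the sizes of the sets, $d$, $M$, $\ln(1/\delta)$ and the number of observations. In the Discrete and Poisson o.s.'s we also allow polynomial dependence on $\ln(1/\mu_*)$, where $\mu_*\in(0,1]$ bounds from below all entries of all points of the sets. In the Poisson o.s.\ we further allow polynomial dependence on a bound $U\ge1$ on the expected number of counts $\|\mu\|_1$. None of these quantities affects our sample sizes.

\section{Testing unions with jointly designed detectors}\label{tests}
\subsection{The problem}\label{problem}
We are given red and blue sets as in Section \ref{facts}, an integer $\bar n$, and reals $s\ge8$ and $\delta\in(0,1/2)$. We assume that
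\begin{quote}
(T) {\sl some test $\bar\cT$, unknown to us, has risk $\le\e^{-s}$ with $\bar n$ observations.}
\end{quote}
Let $\Lambda=\ln M$. We seek an efficient test with risk $\le\delta$ that uses
\begin{equation}\label{goal}
K\le C\bar n\left[1+\frac{\ln(1/\delta)}s+\Big(\frac\Lambda s\Big)^\alpha\right]
\end{equation}
observations. By {\bf B}, $h\ge s/(4\bar n)$ on red--blue pairs. By {\bf C}, the pairwise test needs at most $\lceil4\bar n\ln(M/\delta)/s\rceil$ observations. This gives (\ref{goal}) with $\alpha=1$ in every good o.s. It gives (\ref{goal}) with any $\alpha$ if $\Lambda\le\max[s,\ln(1/\delta)]$. In the rest of this section we may therefore assume
\begin{equation}\label{range}
8\le s\le\Lambda,\qquad\delta\ge1/M.
\end{equation}
The index $k=(i,j)$ runs over the $M^2$ pairs $(R_i,B_j)$.

\subsection{Gaussian o.s.}
We multiply the observations and the sets by $\sqrt{2\bar n}$. By sufficiency, we may then suppose that $\bar\cT$ uses one observation from $\cN(\mu,2I_d)$. Set
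\begin{equation}\label{gpar}
\Delta=\sqrt s,\quad r=(s\Lambda)^{1/4},\quad\beta=\Delta/r\le1,\quad
\kappa=\left\lceil4096\sqrt{\Lambda/s}+256\ln(5/\delta)/s\right\rceil .
\end{equation}
Averaging three groups of $2\kappa\bar n$ observations gives independent $\eta^0,\eta^1,\eta^2\sim\cN(\mu,\kappa^{-1}I_d)$.

\paragraph{Outline.} With a collection of vectors $u=(w_k,v_k,v'_k)_k$ we associate the detectors
\[
\phi_k(u,z)=\min_{x\in R_i}\langle v_k+w_k,x-z\rangle,\qquad
\phi'_k(u,z)=\min_{y\in B_j}\langle v'_k-w_k,y-z\rangle
\]
and the {\sl margins} $S_k=\phi_k+\phi'_k$. We have $\phi_k(u,\cdot)\le0$ on $R_i$ and $\phi'_k(u,\cdot)\le0$ on $B_j$. Thus a positive margin at $\mu$ is evidence against at least one of the two sets.

We require $|v_k|,|v'_k|\le\beta$, and we require the Gaussian width
\[
\Wd(w)=\bE\max_k\langle w_k,\zeta\rangle,\qquad\zeta\sim\cN(0,I_d),
\]
to be of order $r$. Unit noise then perturbs all detectors simultaneously by $O(r+\beta\sqrt\Lambda)=O(r)$, instead of $O(\sqrt\Lambda)$. Assumption (T) will imply that for every $z$ some such $u$ has all margins at $z$ at least $\Delta$. Moreover, $S_k$ is concave in $u$, and it is affine in $z$ with slope at most $2\beta$. The small slope makes it cheap to learn a $u$ that works at $z=\mu$.

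\paragraph{The test.}
\begin{enumerate}
\item {\bf Initialization.} Let $Z$ be the ball with center $\eta^0$ and radius $D=\sqrt d+\sqrt{2\ln(5/\delta)}$. Intersect all sets with $Z$, and replace those which become empty by copies of other sets of the same color. If a color disappears, output the other one.

Draw $J=\lceil CdM^2\ln(2d)\rceil$ standard Gaussian vectors, let $\widehat\Wd$ be the corresponding empirical version of $\Wd$, and define the convex compact set
\[
\cU=\{u:\ |w_k|\le1,\ |v_k|\le\beta,\ |v'_k|\le\beta\ \ \forall k,\quad\widehat\Wd(w)\le3r\}.
\]
\item {\bf Selecting the detectors.} Put $\sigma=2\beta/\sqrt\kappa$, $\lambda=\Delta/(16\sigma^2)$ and $T=\lceil36D^2/\sigma^2\rceil$. Draw fresh standard Gaussian vectors $\zeta_1,\dots,\zeta_T$ with average $\bar\zeta$. The vectors $\eta_t=\eta^1+\sqrt{T/\kappa}\,(\zeta_t-\bar\zeta)$ are i.i.d.\ $\cN(\mu,(T/\kappa)I_d)$. For $t=1,\dots,T$, form the probability vector
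\[
\pi_{k,t}\propto\exp\Big\{-\frac\lambda T\sum_{\tau<t}S_k(u_\tau,\eta_\tau)\Big\}
\]
and find a solution $u_t\in\cU$, optimal within $\Delta/4$, of the convex program
\begin{equation}\label{prog}
\max_{u\in\cU}\ \min_{z\in Z}\ \sum_k\pi_{k,t}S_k(u,z).
\end{equation}
Let $\bar u$ be the average of $u_1,\dots,u_T$.
\item {\bf Output.} Answer ``red'' if there is $i$ such that $\phi'_{ij}(\bar u,\eta^2)>\phi_{ij}(\bar u,\eta^2)$ for all $j$. Otherwise answer ``blue.''
\end{enumerate}

\begin{proposition}\label{pG}
Under {\rm (T)} and {\rm (\ref{range})}, this test is efficient and has risk at most $\delta$. It uses $6\kappa\bar n$ observations, so {\rm (\ref{goal})} holds in the Gaussian o.s.\ with $\alpha=1/2$.
\end{proposition}
The proof is in Section \ref{prG}.

\subsection{Discrete and Poisson o.s.'s}
Consider first the Discrete o.s., and set
\begin{equation}\label{dpar}
\gamma=\frac s{10\bar n},\qquad
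a=\left\lceil\max\left[\Big(\frac{60\Lambda}s\Big)^{1/3},\Big(\frac{10\ln(3/\delta)}s\Big)^{1/2}\right]\right\rceil,\qquad n=a^2\bar n.
\end{equation}

\paragraph{Outline.} The bound on the Gaussian width is replaced by the following notion. A family $\phi=(\phi_{ij})$ of functions on $\Omega$ is {\sl red-admissible} if
\[
\bE_{\omega_1,\dots,\omega_n\sim x}\exp\Big\{\max_j\sum_{t=1}^n\phi_{ij}(\omega_t)\Big\}\le1\qquad\forall i,\ \forall x\in R_i.
\]
{\sl Blue-admissible} families are defined in the same way, with $\max_i$ and $x\in B_j$. Both classes are convex, and decreasing the functions preserves admissibility. Since the maximum is inside the expectation, no union bound over $j$ will be needed.

We would like a red-admissible $\phi$ and a blue-admissible $\phi'$ with $\phi_k+\phi'_k$ positive everywhere. The next lemma achieves this up to a term that telescopes along a sample.

\begin{lemma}\label{lD}
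Assume {\rm (T)}. There are explicit $p_0\in(0,M^{-2}]$ and $b$, with $1/p_0$ and $b$ polynomially bounded, such that the following holds for
$\Pi=\{\pi:\pi_k\ge p_0\ \forall k,\ \sum_k\pi_k\le1\}$.
Given $\pi\in\Pi$ and $\delta'>0$, a randomized routine returns, with probability at least $1-\delta'$, a red-admissible $\phi$, a blue-admissible $\phi'$ and vectors $\pi^+(\omega)\in\Pi$, $\omega\in\Omega$, such that $|\phi_k(\omega)|+|\phi'_k(\omega)|\le b$ and
\begin{equation}\label{step}
\phi_k(\omega)+\phi'_k(\omega)+\frac3a\ln\frac{\pi^+_k(\omega)}{\pi_k}\ge5\gamma\qquad\forall k,\omega .
\end{equation}
Its running time is polynomial in the sizes of the sets, $d$, $M$, $n$, $\ln(1/\mu_*)$ and $\ln(1/\delta')$.
\end{lemma}
The routine and the proof are given in Section \ref{prL}.

\paragraph{The test} uses $2n$ observations.
\begin{enumerate}
\item {\bf One run.} Put the observations in a uniformly random order $\tilde\omega_1,\dots,\tilde\omega_{2n}$, and let $\pi^1_k=M^{-2}$. For $t=1,\dots,n$, apply the routine to $\pi^t$ to get $\phi^t$, $\phi'^{\,t}$ and $\pi^+$, and set $\pi^{t+1}=\pi^+(\tilde\omega_t)$. With $\bar\phi=\frac1n\sum_t\phi^t$ and $\bar\phi'=\frac1n\sum_t\phi'^{\,t}$, compute
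\[
V_k=\frac1n\sum_{t>n}\bar\phi_k(\tilde\omega_t),\qquad V'_k=\frac1n\sum_{t>n}\bar\phi'_k(\tilde\omega_t).
\]
\item {\bf Averaging.} Make $J=\lceil2b^2\gamma^{-2}\ln(3M^2/\delta)\rceil$ independently randomized runs on the same observations, with $\delta'=\delta/(3nJ)$. Let $\bar V_k,\bar V'_k$ be the averages of the results.
\item {\bf Output.} Answer ``red'' if $\max_j\bar V_{ij}\le\gamma$ for some $i$. Otherwise answer ``blue.''
\end{enumerate}
In the Poisson o.s.\ we split every observation into many parts, most of which contain at most one count, and apply the same test to the parts.

\begin{proposition}\label{pD}
Under {\rm (T)} and {\rm (\ref{range})}, these tests are efficient and have risk at most $\delta$, and {\rm (\ref{goal})} holds in the Discrete and Poisson o.s.'s with $\alpha=2/3$.
\end{proposition}
The proof, with the details of the Poisson case, is in Section \ref{prD}.

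\section{Recovering $N$-convex functions}\label{recov}
\subsection{The setting}
The data are those of \cite[Section 4.2]{JN}:
\begin{enumerate}
\item a good o.s.;
\item a convex compact set $\cX$, nonempty convex compact subsets $X_1,\dots,X_I$ with union $X$, and an affine map $A:\cX\to\cM$;
\item a continuous $N$-convex function $f:\cX\to\bR$, together with decompositions of its sets $\{f\le c\}$ and $\{f\ge c\}$ into convex compact pieces, and a segment $[a_0,b_0]\supset f(X)$.
\end{enumerate}
Observations are drawn from $p_{A(x)}$ with unknown $x\in X$. The parameters of our estimate are $\epsilon\in(0,1/2)$, $\bar K$, and $\rho>\bar\rho\ge0$. We put $\rho'=(\rho+\bar\rho)/2$ and $\varkappa=\rho-\rho'$.

\subsection{The estimate}\label{est}
The first stage localizes $f(x)$ roughly, separately for each $X_i$. Here pairwise tests suffice, because within one convex set a large gap in $f$ forces a large value of $h$. The second stage is a binary search driven by the tests of Section \ref{tests}.

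\paragraph{Stage 1} uses $K_0=\lceil2\bar K\ln(24/\epsilon)/\theta\rceil$ observations. Let $m_0\ge0$ be the least integer with $2^{m_0}\ge1+\ln N$, and let $m_1\ge m_0$ be the least integer with $8\rho2^{m_1}\ge b_0-a_0$.

For each $i$, start from the segment $[a_0,a_0+8\rho2^{m_1}]$ and make steps $m=m_1,m_1-1,\dots,m_0$. At step $m$ the current segment is $[c,c+4w]$ with $w=2\rho2^m$. Run the pairwise tests of
\[
\{f\le c+w\}\text{ against }\{f\ge c+2w\},\qquad\{f\le c+2w\}\text{ against }\{f\ge c+3w\},
\]
all four hypotheses being restricted to $X_i$. If the first test accepts its lower hypothesis, pass to $[c,c+2w]$. Otherwise pass to $[c+2w,c+4w]$ if the second test accepts its upper hypothesis, and to $[c+w,c+3w]$ if it does not.

The final segment $\Gamma_i$ has length at most $8\rho(1+\ln N)$. Let $c_1<\dots<c_G$ be the multiples of $\varkappa$ within distance $\rho$ of $\bigcup_i\Gamma_i$. Then $G\le2^{L_*}$, where
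\[
L_*=\left\lceil\log_2\big(11\,I(1+\ln N)\rho/\varkappa\big)\right\rceil .
\]

\paragraph{Stage 2} uses a fresh sample, common to all its tests. For a real $c$, color red the $A$-images of the nonempty convex pieces of $\{x\in X:f(x)\ge c+\rho'\}$, and color blue those of $\{x\in X:f(x)\le c-\rho'\}$. Let $\cT_c$ be the test of Section \ref{tests} for these sets, with
\begin{equation}\label{epar}
M=NI,\qquad s=\max[8,\ln(1/\epsilon)],\qquad\bar n=\lceil2s/\theta\rceil\bar K,\qquad\delta=\epsilon/(4L_*).
\end{equation}
(This is the pairwise test if (\ref{range}) fails or the o.s.\ is not a basic one.)

Start from $(l,l')=(1,G)$. While $l'-l>1$, run $\cT_{c_m}$ with $m=\lfloor(l+l')/2\rfloor$; set $l=m$ if it answers ``red'' and $l'=m$ otherwise. The estimate is the final $c_l$.

\subsection{Main result}
\begin{theorem}\label{main}
Let $\alpha=1/2$ in the Gaussian o.s., $\alpha=2/3$ in the Poisson and Discrete o.s.'s, and $\alpha=1$ in any other good o.s. Let $\epsilon\in(0,1/2)$, and suppose that a $(\bar\rho,\epsilon)$-reliable estimate of $f(x)$, $x\in X$, from $\bar K$ observations exists. Then for every $\rho>\bar\rho$ the estimate of Section \ref{est} is $(\rho,\epsilon)$-reliable and uses
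\begin{equation}\label{new}
K\le\frac{C\bar K}{\theta}\left[\ln(1/\epsilon)+\ln^\alpha(NI)\,\ln^{1-\alpha}(1/\epsilon)+\ln\ln\frac{3\rho}{\rho-\bar\rho}\right]
\end{equation}
observations, where $C$ is an absolute constant. It is computed by running at most $2I(m_1+1)+L_*$ efficient tests.
\end{theorem}
The proof is in Section \ref{prM}.

For instance, if $\epsilon\le1/4$ and $\rho=1.01\bar\rho>0$, then
\[
K/\bar K\le C\left[1+\Big(\frac{\ln(NI)}{\ln(1/\epsilon)}\Big)^{\alpha}\right].
\]
The corresponding consequence of (\ref{old}) has exponent $1$, has $LNI$ in place of $NI$, and requires $\rho>2\bar\rho$.

\subsection{Illustration}\label{illus}
The logarithm in (\ref{old}) is really incurred by Bisection. Consider the Gaussian o.s.\ with $A(x)=x$, basic orths ${\bf e}_0,\dots,{\bf e}_{I-1}$, and
\[
X=\{0\}\cup\{{\bf e}_0+{\bf e}_l:1\le l<I\},\qquad f(x)=x_0,\qquad[a_0,b_0]=[0,1].
\]
Thresholding the sample mean of coordinate $0$ is $(0,\epsilon)$-reliable with $\bar K=\lceil8\ln(1/\epsilon)\rceil$. The risk bound computed by Bisection at its first step is $\sqrt{I-1}\,\e^{-K/4}$. Hence for $K\le2\ln(I-1)$ it stops at once and returns $1/2$. By Theorem \ref{main}, for fixed $\epsilon$ our estimate reaches any prescribed accuracy with $O(\sqrt{\ln I})$ observations.

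Now delete coordinate $0$ from the observations. All pairwise distances remain of order one, but the minimax sample size becomes of order $\ln I$, as this is the classical problem of detecting one spike among $I-1$ coordinates. So no argument based on two-point bounds alone could yield (\ref{new}) with $\alpha<1$.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{pG}}\label{prG}
There are polynomially many programs (\ref{prog}), each of polynomial size. Their objectives are concave, and values and supergradients are obtained by linear optimization over the sets. So the test is efficient.

Fix a red or blue $\mu$. We show that the test is correct outside five events, each of probability at most $\delta/5$.

\paragraph{1$^0$. Initialization.} By Gaussian concentration, $\mu\notin Z$ has probability at most $\delta/5$.

With respect to the norm $\max_k|w_k|$, the function $\Wd$ is $\sqrt d$-Lipschitz. The function $\widehat\Wd$ is $2\sqrt d$-Lipschitz, except with probability $\e^{-Jd/2}$. The product of $M^2$ unit balls has a $(6\sqrt d)^{-1}$-net of cardinality at most $(13\sqrt d)^{dM^2}$. At each point of the net, $|\widehat\Wd-\Wd|\le1/2$ except with probability $2\e^{-J/8}$. Since $\delta\ge1/M$, for a suitable constant in $J$ we get, except with probability $\delta/5$,
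\begin{equation}\label{saa}
|\widehat\Wd(w)-\Wd(w)|\le1\le r\qquad\text{whenever }\max_k|w_k|\le1.
\end{equation}
From now on we condition on the initialization and assume $\mu\in Z$ and (\ref{saa}). The truncated sets still satisfy (T).

\paragraph{2$^0$. A Lipschitz function separating the colors.} Let $\xi\sim\cN(0,I_d)$, let $F(z)\in(0,1)$ be the probability that $\bar\cT$ answers ``red'' on $z+\xi$, and let $\Phi$ be the standard normal distribution function. By the Neyman--Pearson lemma, $F(z')\le\Phi(\Phi^{-1}(F(z))+|z-z'|)$. Thus $\Phi^{-1}(F)$ is $1$-Lipschitz. Let $g$ be its truncation to $[-\tau,\tau]$, where $\tau=\Phi^{-1}(1-\e^{-s/2})$, and put $H(z)=\bE g(z+\xi)$.

For red $x$ we have $\bE[1-F(x+\xi)]\le\e^{-s}$, since $\bar\cT$ is designed for covariance $2I_d$. By Markov's inequality, $g(x+\xi)=\tau$ with probability at least $1-\e^{-s/2}$. The bound $1-\Phi(\tau)\ge\frac14\e^{-\tau^2}$ gives $\tau^2\ge s/2-\ln4$. As $s\ge8$, we obtain $H(x)\ge(1-2\e^{-s/2})\tau\ge\sqrt s/2$. Blue points are treated symmetrically, so
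\begin{equation}\label{gap}
H(x)-H(y)\ge\Delta\qquad\text{for all red $x$ and blue $y$.}
\end{equation}

\paragraph{3$^0$. Its gradients have small width locally.} Fix $z\in\bR^d$, and let $W$ be the convex hull of $0$ and the vectors $\nabla H(z')$, $|z'-z|\le r$. Since $\nabla H(z')=\bE\nabla g(z'+\xi)$, the set $W$ is a compact subset of the unit ball. Apply (\ref{DV}) with $Q=\cN(z',I_d)$, $Q_0=\cN(z,I_d)$ and the function $r\langle\nabla g(\cdot),\zeta\rangle$. The divergence is at most $r^2/2$, so for every $\zeta$
\[
\exp\Big\{r\max_{w\in W}\langle w,\zeta\rangle\Big\}\le1+\e^{r^2/2}\,\bE_\xi\exp\{r\langle\nabla g(z+\xi),\zeta\rangle\}.
\]
For standard Gaussian $\zeta$ the right-hand side has expectation at most $1+\e^{r^2}\le\e^{2r^2}$. By Jensen's inequality,
\begin{equation}\label{width}
\bE\max_{w\in W}\langle w,\zeta\rangle\le2r.
\end{equation}

\paragraph{4$^0$. The optimal value of (\ref{prog}) is at least $\Delta$.} Keep $z$ and $W$, and fix $k=(i,j)$. By the minimax theorem, the maximum of $S_k(u,z)$ over $w_k\in W$ and $|v_k|,|v'_k|\le\beta$ equals
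\[
\min_{x\in R_i,\,y\in B_j}\Big[\max_{w\in W}\langle w,x-y\rangle+\beta|x-z|+\beta|y-z|\Big].
\]
All three terms are nonnegative. If $x$ or $y$ is farther than $r$ from $z$, their sum is at least $\beta r=\Delta$. Otherwise the segment $[x,y]$ lies within distance $r$ of $z$, and the first term is at least $\Delta$ by (\ref{gap}) and the mean value theorem.

Choose a maximizer for every $k$. By (\ref{width}) and (\ref{saa}), the resulting $u$ belongs to $\cU$, and $S_k(u,z)\ge\Delta$ for all $k$. Hence $\min_{z\in Z}\max_{u\in\cU}\sum_k\pi_kS_k(u,z)\ge\Delta$ for every probability vector $\pi$. The function is continuous, concave in $u$ and affine in $z$, so the minimum and the maximum can be interchanged. In particular,
\begin{equation}\label{bl}
\sum_k\pi_{k,t}S_k(u_t,\mu)\ge3\Delta/4,\qquad t\le T.
\end{equation}

\paragraph{5$^0$. The selected detectors have large margins at $\mu$.} Given the past, $\xi_{k,t}=S_k(u_t,\eta_t)-S_k(u_t,\mu)$ is a centered Gaussian variable with variance at most $4\beta^2T/\kappa=T\sigma^2$. Also $|S_k(u_t,\mu)|\le6D$, since $\mu$ and all the sets lie in $Z$. Put $\Psi_t=\sum_k\exp\{-\frac\lambda T\sum_{t'\le t}S_k(u_{t'},\eta_{t'})\}$. By Hoeffding's lemma and (\ref{bl}),
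\[
\bE\Big[\frac{\Psi_t}{\Psi_{t-1}}\,\Big|\,\text{past}\Big]\le\e^{\lambda^2\sigma^2/(2T)}\sum_k\pi_{k,t}\e^{-\lambda S_k(u_t,\mu)/T}
\le\exp\Big\{\frac{\lambda^2\sigma^2}{2T}-\frac{3\lambda\Delta}{4T}+\frac{18\lambda^2D^2}{T^2}\Big\}.
\]
By the choice of $T$, $\bE\Psi_T\le M^2\exp\{\lambda^2\sigma^2-3\lambda\Delta/4\}$. Consider the events
\[
\Big\{\exists k:\ \frac1T\sum_tS_k(u_t,\eta_t)\le\frac{5\Delta}8\Big\},\qquad\Big\{\exists k:\ \frac1T\sum_t\xi_{k,t}\ge\frac\Delta8\Big\}.
\]
By Markov's inequality, the first has probability at most $M^2\exp\{-\Delta^2/(256\sigma^2)\}$. By the sub-Gaussian martingale bound, the second has probability at most $M^2\exp\{-\Delta^2/(128\sigma^2)\}$. Now $\Delta^2/(256\sigma^2)=\kappa r^2/1024\ge4\Lambda$, so both probabilities are at most $M^{-2}\le\delta/5$. Outside these events, concavity in $u$ gives
\[
S_k(\bar u,\mu)\ge\frac1T\sum_tS_k(u_t,\mu)\ge\Delta/2\qquad\forall k.
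\]

\paragraph{6$^0$. The decision.} Let $\chi_k(z)=\phi'_k(\bar u,z)-\phi_k(\bar u,z)$. If $\mu\in R_i$, then $\chi_{ij}=S_{ij}-2\phi_{ij}\ge\Delta/2$ at $\mu$ for all $j$. If $\mu\in B_j$, then $\chi_{ij}=2\phi'_{ij}-S_{ij}\le-\Delta/2$ at $\mu$ for all $i$. Further,
\[
\chi_k(\eta^2)-\chi_k(\mu)=\kappa^{-1/2}\langle2\bar w_k+\bar v_k-\bar v'_k,\zeta\rangle,
\]
where $\zeta$ is standard Gaussian and independent of $\bar u$. Since $\bar u\in\cU$, (\ref{saa}) gives $\Wd(\bar w)\le4r$. The maximum over $k$ of the inner products is therefore a $4$-Lipschitz function of $\zeta$ with mean at most $8r+2\beta\sqrt{2\ln M^2}=12r$. Except with probability $\delta/5$, it is at most
\[
12r+4\sqrt{2\ln(5/\delta)}<\sqrt\kappa\,\Delta/2,
\]
by (\ref{gpar}). We apply this to $\zeta$ if $\mu$ is blue and to $-\zeta$ if $\mu$ is red. In both cases the relevant $\chi_{ij}$ have the same signs at $\eta^2$ as at $\mu$, and the answer is correct.\qed

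\subsection{Proof of Lemma \ref{lD}}\label{prL}
This proof and the Discrete part of Section \ref{prD} use only $s\ge7$, which we need for the Poisson case. Put $b=7\ln\frac1{p_0\mu_*}+\gamma$, and choose $p_0$ so small that $2bp_0dM^2\le\gamma$. This can be done with $1/p_0$ polynomially bounded, and it implies $p_0dM^2\le1/2$.

In items 1$^0$--3$^0$ we obtain (\ref{step}) on average with respect to a given distribution $P$ of $(k,\omega)$, all of whose entries are at least $p_0$. In item 4$^0$ we remove the averaging.

\paragraph{1$^0$. Detectors associated with $P$.} Let $q_k=P(\cdot|k)$, let $\bar q$ be the marginal distribution of $\omega$, and let $\cJ=\sum_kP(k)\KL(q_k\|\bar q)$ be the mutual information of $k$ and $\omega$. Put $\nu=a\bar n=n/a$.

Consider an auxiliary experiment that involves no actual observations. Draw $k=(i,j)$ from $P$, draw $\zeta_1,\zeta_2,\dots$ i.i.d.\ from $q_k$, and independently draw $\tau$ uniformly from $\{0,\dots,\nu-1\}$. Let $Y$ be the word $(\zeta_1,\dots,\zeta_\tau)$. Let $q_{i,Y}$ be the conditional distribution of $\zeta_{\tau+1}$ given $(i,Y)$, which is explicit by the Bayes formula. Let $x_{i,Y}$ minimize $\KL(q_{i,Y}\|x)$ over $x\in R_i$, and set
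\[
\psi_{i,Y}(\omega)=\ln\frac{q_{i,Y}(\omega)}{x_{i,Y}(\omega)},\qquad
\phi_k(\omega)=\bE[\psi_{i,Y}(\omega)\,|\,k]-\frac1a\KL(q_k\|\bar q).
\]
Define $\phi'$ in the same way, with $j$ and $B_j$ in place of $i$ and $R_i$. Both families are bounded in absolute value by $2\ln\frac1{p_0\mu_*}$.

\paragraph{2$^0$. Admissibility.} The optimality condition for $x_{i,Y}$ reads
\begin{equation}\label{opt}
\sum_\omega x(\omega)\e^{\psi_{i,Y}(\omega)}\le1\qquad\forall x\in R_i.
\end{equation}
Let $Q_k$ be the law of $Y$ given $k$, and let $Q_0$ be the law of a word of length $\tau$ with i.i.d.\ letters from $\bar q$. Then $\KL(Q_k\|Q_0)\le\frac na\KL(q_k\|\bar q)$, and (\ref{DV}) gives
\[
\sum_{t=1}^n\phi_{ij}(\omega_t)\le\ln\bE_{Y\sim Q_0}\exp\Big\{\sum_{t=1}^n\psi_{i,Y}(\omega_t)\Big\}.
\]
The right-hand side does not depend on $j$. By (\ref{opt}), its exponential has expectation at most $1$ under every $x\in R_i$. So $\phi$ is red-admissible. Likewise, $\phi'$ is blue-admissible.

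\paragraph{3$^0$. The average margin.} Put $D_{\rm red}=\bE\,\KL(q_{i,Y}\|x_{i,Y})$, and let $D_{\rm blue}$ be its blue counterpart. Given $k$, the letter $\zeta_{\tau+1}$ has law $q_k$ and is independent of $Y$. Therefore
\begin{equation}\label{pay}
\bE_P\,\phi_k(\omega)=\bE\,\psi_{i,Y}(\zeta_{\tau+1})-\cJ/a=D_{\rm red}-\cJ/a .
\end{equation}
Let $Y'=(\zeta_{\tau+1},\dots,\zeta_{\tau+\bar n})$, and let $H_t=H(\zeta_{t+1}|i,\zeta_1,\dots,\zeta_t)$, where $H$ now denotes Shannon entropy. By exchangeability, $H_t$ is nonincreasing in $t$. It lies between $H(\zeta_1|k)$ and $H(\zeta_1)$, which differ by $\cJ$. Hence
\[
\sum_{t=0}^{\nu-1}(H_t-H_{t+l})=\sum_{t=0}^{l-1}(H_t-H_{t+\nu})\le l\cJ .
\]
Given $(i,Y)$, every letter of $Y'$ has law $q_{i,Y}$. By the chain rule,
\begin{equation}\label{pin}
\bE\,\KL\big({\rm Law}(Y'|i,Y)\,\big\|\,x_{i,Y}^{\otimes\bar n}\big)
=\bar nD_{\rm red}+\frac1\nu\sum_{t=0}^{\nu-1}\sum_{l=0}^{\bar n-1}(H_t-H_{t+l})
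\le\bar n\Big(D_{\rm red}+\frac{\cJ}{2a}\Big).
\end{equation}

We now use (T). Let $p$ be the probability that $\bar\cT$ answers ``blue'' on $Y'$. Under $x_{i,Y}^{\otimes\bar n}$ this answer has probability at most $\e^{-s}$. The divergence between Bernoulli laws with parameters $p_1$ and $p_2$ is at least $p_1\ln(1/p_2)-\ln2$. By the data processing inequality, applied conditionally on $(i,Y)$, the left-hand side of (\ref{pin}) is at least $ps-\ln2$. Its blue counterpart involves the same $Y'$, and so is at least $(1-p)s-\ln2$. Adding, and using $s-2\ln2\ge0.8s$, we get
\[
D_{\rm red}+D_{\rm blue}+\cJ/a\ge8\gamma .
\]
Since $\sum_k\pi_k\le1$, we have $\bE_P\ln(P(k|\omega)/\pi_k)\ge\cJ$. Together with (\ref{pay}) and its blue counterpart, this yields
\begin{equation}\label{avg}
\bE_P\,g(k,\omega)\ge8\gamma,\qquad g(k,\omega):=\phi_k(\omega)+\phi'_k(\omega)+\frac3a\ln\frac{P(k|\omega)}{\pi_k}.
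\end{equation}

\paragraph{4$^0$. The routine.} The objective defining $x_{i,Y}$ is strongly convex with modulus $p_0$, so $\psi_{i,Y}$ can be computed efficiently to any accuracy. By sampling $Y$ we estimate all values of $\phi$ and $\phi'$ within $\gamma/4$, and we subtract $\gamma/4$ from the estimates. By Hoeffding's inequality, polynomially many samples make the total probability of failure, over all rounds below, at most $\delta'$. If no failure occurs, the computed families lie below the exact ones and hence are admissible. For them, (\ref{avg}) holds with $7\gamma$ in place of $8\gamma$, and $|g|\le b$.

Make $T=\lceil2b^2\gamma^{-2}\ln(dM^2)\rceil$ rounds. In round $l$, form the distribution
\[
\tilde P^l(k,\omega)\propto\exp\Big\{-\gamma b^{-2}\sum_{l'<l}g^{l'}(k,\omega)\Big\},
\]
put $P^l=(1-p_0dM^2)\tilde P^l+p_0$, and compute the detectors and the function $g^l$ associated with $P^l$. By the choice of $p_0$, $\bE_{\tilde P^l}g^l\ge6\gamma$. By Hoeffding's lemma, the logarithm of the normalizing sum of $\tilde P^l$ changes in round $l$ by at most $-\gamma b^{-2}(6\gamma-\gamma/2)$. It starts at $\ln(dM^2)$. Thus, for all $k,\omega$,
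\[
\frac1T\sum_lg^l(k,\omega)\ge6\gamma-\frac\gamma2-\frac{b^2\ln(dM^2)}{\gamma T}\ge5\gamma .
\]
Return the arithmetic means of the detectors over the rounds, and let $\pi^+_k(\omega)$ be the geometric mean of the numbers $P^l(k|\omega)$. The last display is then (\ref{step}). The returned families are admissible by convexity, and $\pi^+(\omega)\in\Pi$ by the arithmetic--geometric mean inequality.\qed

\subsection{Proof of Proposition \ref{pD}}\label{prD}
\paragraph{1$^0$. Margins in the Discrete o.s.} Efficiency follows from Lemma \ref{lD}, and $2n=2a^2\bar n$ satisfies (\ref{goal}) with $\alpha=2/3$. We analyze the ideal test in which every failed Monte Carlo estimate inside the routine is replaced by the exact value. Its routine always returns a valid output, and it differs from the actual test with probability at most $\delta/3$.

Consider one run. Summing (\ref{step}) and using $\pi^{n+1}_k/\pi^1_k\le M^2$, we get for every $k$
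\[
\frac1n\sum_{t=1}^n\big[\phi^t_k(\tilde\omega_t)+\phi'^{\,t}_k(\tilde\omega_t)\big]\ge5\gamma-\frac{6\Lambda}{an}\ge4\gamma,
\]
because $a^3\ge60\Lambda/s$.

Fix the observations. The families $\phi^t,\phi'^{\,t}$ depend only on the first $t-1$ positions of the random order and on the internal randomization of the routine. Given these, $\tilde\omega_t$ has the same law as each $\tilde\omega_{t'}$ with $t'>n$. Hence the conditional expectation of $V_k+V'_k$ given the observations equals that of the left-hand side above, and so is at least $4\gamma$. By Hoeffding's inequality and the choice of $J$, except with probability $\delta/3$,
\begin{equation}\label{sum}
\bar V_k+\bar V'_k\ge3\gamma\qquad\forall k.
\end{equation}

\paragraph{2$^0$. The decision.} Let $\mu\in R_i$. In each run, $\bar\phi$ is red-admissible and independent of $\tilde\omega_{n+1},\dots,\tilde\omega_{2n}$, which are i.i.d.\ with law $\mu$. Thus $\bE\exp\{n\max_jV_{ij}\}\le1$. By convexity, the same holds for $\bar V$. So $\max_j\bar V_{ij}\le\gamma$, and the answer is ``red,'' except with probability $\e^{-n\gamma}=\e^{-a^2s/10}\le\delta/3$.

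Let $\mu\in B_j$. In the same way, $\max_i\bar V'_{ij}\le\gamma$ except with probability $\delta/3$. Then (\ref{sum}) gives $\bar V_{ij}\ge2\gamma$ for every $i$, and the answer is ``blue.'' The total risk is at most $\delta$.

\paragraph{3$^0$. Poisson o.s.} Define $a$ by (\ref{dpar}) with $s-1$ and $\delta/2$ in place of $s$ and $\delta$. Put $K=4a^2\bar n$ and $Q=\lceil\max[2U,3s,2KU^2/\delta]\rceil$. By (\ref{range}), $Q$ is polynomially bounded. The affine map
\[
\mu\mapsto\tilde\mu=(1-\|\mu\|_1/Q,\ \mu_1/Q,\dots,\mu_d/Q)
\]
sends our sets to convex compact sets of positive distributions on $\{0,\dots,d\}$.

These sets satisfy (T) with $2\bar nQ$ and $s-1$ in place of $\bar n$ and $s$. Indeed, in a sample of ${\rm Poisson}(\bar nQ)$ size from $\tilde\mu$, the counts of the symbols $1,\dots,d$ are distributed as the sum of $\bar n$ Poisson observations. This sum is a sufficient statistic, so $\bar\cT$ can be simulated. The sample size exceeds $2\bar nQ$ with probability at most $\e^{-\bar nQ/3}\le\e^{-s}$, and the resulting risk is at most $2\e^{-s}\le\e^{-(s-1)}$. By 1$^0$--2$^0$, we have an efficient test with risk $\delta/2$ that uses $KQ$ symbols drawn from $\tilde\mu$.

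To produce the symbols, distribute the counts of each of $K$ Poisson observations independently and uniformly among $Q$ cells. The $KQ$ cells are i.i.d.\ Poisson vectors with parameter $\mu/Q$. Assign the symbol $l$ to a cell that contains exactly one count, in coordinate $l$, and assign $0$ to all other cells. A symbol $l\ge1$ has probability $(\mu_l/Q)\e^{-\|\mu\|_1/Q}$. So the law of one symbol is within $U^2/Q^2$ of $\tilde\mu$ in total variation. Feeding these symbols to the test increases its risk by at most $KU^2/Q\le\delta/2$.\qed

\subsection{Proof of Theorem \ref{main}}\label{prM}
Let $x\in X_i$ be the true signal, let $f_*=f(x)$, and let $\bar f$ be the $(\bar\rho,\epsilon)$-reliable estimate.

\paragraph{1$^0$. Large gaps within a convex set.} Let $y,y'\in X_i$ satisfy $f(y')-f(y)\ge2\rho q$ for a positive integer $q$. Put $y_t=y+t(y'-y)$ and $\mu_t=A(y_t)$. By continuity, there are $0=t_0<\dots<t_q=1$ such that $f(y_t)$ increases by at least $2\rho>2\bar\rho$ from each $t_{l-1}$ to $t_l$. Thresholding $\bar f$ distinguishes consecutive points with risk $\le\epsilon$. By {\bf B}, $h(\mu_{t_{l-1}},\mu_{t_l})\ge\theta/(2\bar K)$.

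For $t\le t'$ we have $(t,t')=(t'-t)(0,1)+t(1,1)+(1-t')(0,0)$. By {\bf A}, $h(\mu_t,\mu_{t'})\le(t'-t)h(\mu_0,\mu_1)$. Summing over consecutive pairs gives
\begin{equation}\label{super}
h(A(y),A(y'))\ge q\theta/(2\bar K).
\end{equation}

\paragraph{2$^0$. Stage 1.} By (\ref{super}) and {\bf C}, each test of step $m$ for the set $X_i$ has risk at most $N(\epsilon/24)^{2^m}$. The current segment keeps containing $f_*$ as long as no true hypothesis is rejected. The segments possible at step $m$ have length $4w$ and left endpoints in $a_0+2w\bZ$. At most three of them contain $f_*$, so a first error at this step must come from one of six fixed tests. Therefore
\[
{\rm Prob}\{f_*\notin\Gamma_i\}\le6N\sum_{m\ge m_0}(\epsilon/24)^{2^m}\le12N(\epsilon/24)^{1+\ln N}\le\epsilon/2.
\]
We condition on Stage 1 and assume $f_*\in\Gamma_i$. The grid then has a point in each of the segments $[f_*-\rho,f_*-\rho']$ and $[f_*+\rho',f_*+\rho]$, both of length $\varkappa$.

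\paragraph{3$^0$. The tests of Stage 2.} Since $\rho'>\bar\rho$, comparing $\bar f$ with $c$ determines the color with risk $\le\epsilon$. A majority vote over $q$ independent repetitions has risk at most $[4\epsilon(1-\epsilon)]^{q/2}=\e^{-q\theta/2}$. So (T) holds with the parameters (\ref{epar}). By Section \ref{problem} and Propositions \ref{pG} and \ref{pD}, every $\cT_c$ has risk at most $\delta$, with a common sample size satisfying (\ref{goal}).

\paragraph{4$^0$. The search.} An error occurs if $\cT_c$ answers ``red'' although $c\ge f_*+\rho'$, or ``blue'' although $c\le f_*-\rho'$. Initially, and as long as no error occurs,
\begin{equation}\label{inv}
c_l<f_*+\rho',\qquad c_{l'}>f_*-\rho'.
\end{equation}
Suppose that the first error is of the first kind. Then the current interval $[l,l']$ contains the unique pair of adjacent indices $q,q+1$ with $c_q<f_*+\rho'\le c_{q+1}$. At each depth of the search tree at most one interval contains this pair. So the error is made by one of at most $L_*$ fixed tests. The same holds for errors of the second kind. Hence the probability of any error is at most $2L_*\delta=\epsilon/2$.

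If there is no error, (\ref{inv}) holds at termination, when $l'=l+1$. The grid has a point in $[f_*-\rho,f_*-\rho']$, and this point is smaller than $c_{l+1}$. Thus $f_*-\rho\le c_l<f_*+\rho'$. Together with 2$^0$, this shows that the estimate is $(\rho,\epsilon)$-reliable.

\paragraph{5$^0$. The sample size.} We have $\theta\le\ln(1/\epsilon)\le s\le12\ln(1/\epsilon)$. Hence $K_0\le C\bar K\ln(1/\epsilon)/\theta$ and $\bar n\le3s\bar K/\theta$. By (\ref{goal}), Stage 2 uses at most
\[
\frac{C\bar K}\theta\big[s+\ln(4L_*/\epsilon)+\Lambda^\alpha s^{1-\alpha}\big]
\]
observations, where $\Lambda=\ln(NI)$. Finally, $L_*\le C(1+\Lambda)\ln\frac{3\rho}{\rho-\bar\rho}$ and $\ln(1+\Lambda)\le C\Lambda^\alpha$. This gives (\ref{new}). The bound on the number of tests is immediate from the construction.\qed

\begin{thebibliography}{99}
\bibitem{BGK} M.~Berta, L.~Gavalakis, I.~Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.
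\bibitem{Bla} D.~Blackwell. An analog of the minimax theorem for vector payoffs. {\sl Pacific J. Math.} 6, 1956.
\bibitem{CL} T.~Cai, M.~Low. Minimax estimation of linear functionals over nonconvex parameter spaces. {\sl Ann. Statist.} 32, 2004.
\bibitem{Cat} O.~Catoni. {\sl PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.
\bibitem{Don} D.~Donoho. Statistical estimation and optimal recovery. {\sl Ann. Statist.} 22, 1994.
\bibitem{DL} D.~Donoho, R.~Liu. Geometrizing rates of convergence, II. {\sl Ann. Statist.} 19, 1991.
\bibitem{Eld} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. {\sl Geom. Funct. Anal.} 28, 2018.
\bibitem{FS} Y.~Freund, R.~Schapire. Adaptive game playing using multiplicative weights. {\sl Games Econom. Behav.} 29, 1999.
\bibitem{GJN} A.~Goldenshluger, A.~Juditsky, A.~Nemirovski. Hypothesis testing by convex optimization. {\sl Electron. J. Statist.} 9, 2015.
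\bibitem{GHK} P.~Gr\"unwald, R.~de Heide, W.~Koolen. Safe testing. {\sl J. Roy. Statist. Soc. B} 86, 2024.
\bibitem{JN09} A.~Juditsky, A.~Nemirovski. Nonparametric estimation by convex programming. {\sl Ann. Statist.} 37, 2009.
\bibitem{JN} A.~Juditsky, A.~Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355.
\bibitem{JN22} A.~Juditsky, A.~Nemirovski. Aggregating estimates by convex optimization. arXiv:2107.07836.
\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse observations. {\sl European Trans. Telecom.} 19, 2008.
\bibitem{RT} P.~Raghavendra, N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. {\sl Proc. SODA}, 2012.
\bibitem{Sal} H.~Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. {\sl Proc. NeurIPS}, 2019.
\end{thebibliography}
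\end{document}
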